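# Matching Hindsight via Rehearsal: The Exact Horizon Cost of Gated Skill Banks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A validation gate decides once, on arrival, whether a proposed skill enters an agent's append-only bank. One could instead store every proposal and prune later. We ask how much longer the gated agent must run to do as well, and we determine the worst-case answer for i.i.d. proposals and top-$k$ retrieval. Given $T^c$ proposals, the best gate retains a fraction $\max\{0,1-k/c\}$ of the value of the best sub-bank of the first $T$, as $T\to\infty$. Retaining a $1-\varepsilon$ fraction therefore takes $T^{k/\varepsilon+o(1)}$ proposals. The gate attaining this fraction needs no knowledge of the proposal distribution. The matching lower bound holds even if the distribution is known and validation is exact. We also quantify the benefit of a reserve of undeployed proposals, and show that margin gates have no positive guarantee at any horizon.

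## 1 Introduction

A frozen language model can improve during deployment by extracting skills from its trajectories and retrieving them for later tasks. In VALVE (Wang et al., 2026), each proposal is tested once and is then either appended to the bank or discarded. Wang et al. show experimentally that this produces smaller and better banks than accepting everything. They also bound the number of accepted updates and the population loss of each.

These guarantees compare a bank with its own past. They leave open how it compares with the other banks that the same proposals could have formed. A discarded skill may be the partner that a later skill needs, and an accepted skill may push a better one out of the retrieved context. Exact validation removes neither problem.

We therefore ask: **how many proposals does a gate need to match the best pruning of $T$ proposals?**

The answer is a power of $T$ determined by the retrieval depth $k$. Informally, a given $J$-item pattern appears among $T$ proposals only if its probability is at least about $T^{-J}$. A gate that sees $T^c$ proposals can wait for any next item of probability above $T^{-c}$. So at most $J/c$ items of the pattern are out of its reach. Since each task reads $k$ items, losing them should cost at most a $k/c$ fraction of the value. We construct a gate achieving this bound and show that no gate does better.

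Our contributions are:

- **An optimal gate.** The *rehearsal gate* plans on an initial part of the stream and carries out the plan on the rest. It handles any solver and any bank size, and with high probability its final bank is the best one it has held.
- **A matching lower bound.** The fraction $1-k/c$ is optimal for every $k\ge1$ and every real $c>k$. For $1<c<k$, pruning can solve every task while every gate solves none.
- **Consequences for bank design.** Allowing deletions from a compact bank does not improve the fraction, but a polynomially large reserve does. Any gate with a positive guarantee must sometimes accept a harmful update.

## 2 Related Work

**Validation gates.** Much of the theory of gates concerns the reliability of their verdicts. It includes the Ladder and its randomized version (Blum and Hardt, 2015; Hardt, 2017), the reused-panel bounds of Wang et al. (2026) and Hamm and Zhang (2026), and anytime-valid acceptance tests (Shawn, 2026). H. Wang (2026) proves convergence assuming that an improving edit always remains available. We study the loss that persists when every evaluation is exact.

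**Prophet inequalities.** The number of extra arrivals needed to match hindsight is called competition complexity. For choosing one item from independent values, a factor $\Theta(\log\log(1/\varepsilon))$ more arrivals gives a $1-\varepsilon$ fraction in expectation (Brustle et al., 2022, 2024). Ezra and Garbuz (2024) treat correlated values. Under arbitrary downward-closed constraints and equal horizons, polylogarithmic losses are achievable and unavoidable (Rubinstein, 2016; Rubinstein and Singla, 2026; Zhang, 2026). Top-1 retrieval is also a choice model, and Goyal et al. (2023) study irrevocable assortment selection for a structured class of such models. We know of no earlier sharp tradeoff between horizon and value for arbitrary rankings or downward-closed constraints.

**Techniques.** Charging a factor of about $T$ per selected item is in the spirit of Rubinstein's (2016) potential argument. Taking a union bound over decision patterns follows Blum and Hardt (2015) and Wang et al. (2026). Our lower bound uses the idea of Gowers and Janzer (2021) that prescribed pairwise inner products can force linear dependencies. We discretize it with the pigeonhole argument of Behrend (1946) and prove the version we need from scratch.

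## 3 Rehearsal Gating and the Horizon Law

We define the model and the gate (Sec. 3.1), state the gate's guarantee (Sec. 3.2), and show that it is optimal (Sec. 3.3). Proofs are in Appendix A.

### 3.1 Problem setup and the rehearsal gate

**Problem setup.** Proposals lie in a countable set $\mathcal Z$, and a bank is a finite subset $B$. Each task $x$ ranks $\mathcal Z$ by a fixed strict total order. The context $R(x,B)$ consists of the $\min(k,|B|)$ highest-ranked members of $B$. For an arbitrary solve probability $q\in[0,1]$, the value of the bank is
$$F(B)=\mathbb E_{x\sim\mathcal D}\big[q(x,R(x,B))\big].$$

**Assumption 1 (Independent proposals).** The proposals $Z_1,Z_2,\dots$ are i.i.d. from a distribution $\mu$.

A *gate* starts from $B_0=\emptyset$ and chooses $B_t\in\{B_{t-1},\,B_{t-1}\cup\{Z_t\}\}$. It may use $Z_1,\dots,Z_t$, private randomness, and evaluations of $F$. Our benchmarks are
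$$\mathrm{OPT}_{T,K}=\max\{F(B):B\subseteq\{Z_1,\dots,Z_T\},\ |B|\le K\},\qquad \mathrm{OPT}_T=\mathrm{OPT}_{T,T}.$$

We also consider a *curator of capacity $M$*, which has the same information but may delete. Starting from $H_0=\emptyset$, it holds sets $H_t\subseteq H_{t-1}\cup\{Z_t\}$ with $|H_t|\le M$. At the horizon $N$ it deploys any $B_N\subseteq H_N$. Capacity limits the proposals eligible for deployment and places no limit on working memory.

Our gate uses only one property of retrieval.

**Definition 1.** A nonnegative function $F$ on banks is *$k$-local* if every bank $B$ has weights $w(z)\ge0$ such that
$$\sum_{z\in B}w(z)\le kF(B),\qquad F(B\setminus E)\ge F(B)-\sum_{z\in E}w(z)\quad\text{for all }E\subseteq B.$$

Top-$k$ retrieval is $k$-local, with $w(z)=\mathbb E_x[q(x,R(x,B))\mathbf 1\{z\in R(x,B)\}]$. Indeed, removing items outside a context leaves that context unchanged. The same argument covers proposals that bundle several items, by charging each item to one proposal containing it. With fixed scores, retrieving ten skills and ten principles is thus $20$-local.

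**Rehearse.** Fix integers $1\le K\le T$, a horizon $N$, and $\eta,\delta\in(0,1)$. Put
$$L=1+\Big\lceil\frac1\eta\log_2\frac{4(N+1)}\delta\Big\rceil,\qquad N'=\frac{N}{4L(1+\ln T)},\qquad n_j=\Big\lfloor\frac{LN'}j\Big\rfloor .$$
After the first $T$ proposals, divide the stream into consecutive blocks $P_1,\dots,P_K,Q_1,\dots,Q_K$, where $P_j$ and $Q_j$ have length $n_j$. The gate accepts at most one proposal from each $Q_j$ and rejects everything else. The block $P_j$ serves as a rehearsal for $Q_j$.

**Plan.** A plan is a sequence $y$ of at most $K$ *slots*, each holding a proposal or a blank $\bot$. Write $yz$ for $y$ followed by $z$. Call $D\subseteq[K]$ *sparse* if $|D\cap[J]|\le\eta J$ for every $J\le K$. A full plan is scored by its value after the worst sparse set of failures:
$$\Phi(y)=\min_{D\text{ sparse}}F\big(\{y_j:j\notin D,\ y_j\ne\bot\}\big).$$
For a plan $y$ of length $j-1<K$, define recursively
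$$\Phi^+(y)=\text{the $L$-th largest of }\big(\Phi(yz)\big)_{z\in P_j},\qquad \Phi(y)=\max\{\Phi(y\bot),\Phi^+(y)\},$$
counting entries with multiplicity. The *target* $\Phi_0$ is the score of the empty plan.

**Commit.** Start from the empty plan. At block $Q_j$, extend the current plan $y$ as follows.

1. If $\Phi(y\bot)=\Phi(y)$, reject the whole block and append $\bot$.
2. Otherwise, accept the first $z\in Q_j$ with $\Phi(yz)\ge\Phi(y)$ and append it.
3. If no such proposal arrives, call slot $j$ *missed*. Append some $z\in P_j$ with $\Phi(yz)\ge\Phi(y)$ to the plan, leaving the bank unchanged.

The gate stops accepting as soon as its bank has value at least $\Phi_0$.

### 3.2 Certified retention and holdout sizing

**Theorem 1 (Certified retention).** *Let $F$ be $k$-local and let $A=3e\cdot2^{2+1/\eta}$. Suppose $N'\ge2AT/\delta$, and put*
$$\theta=\frac{\ln(2AT/\delta)}{\ln N'},\qquad \lambda=(1+\eta)(\theta+\eta).$$
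*The rehearsal gate accepts at most $K$ proposals. Under Assumption 1, with probability at least $1-2\delta$,*
$$F(B_N)\ge(1-k\lambda)\,\mathrm{OPT}_{T,K}\qquad\text{and}\qquad F(B_N)=\max_{t\le N}F(B_t).$$

The second conclusion says that the peak-to-final drawdown is zero.

Exact evaluation can be replaced by a panel of $n$ i.i.d. tasks, with the panel and its rollouts independent of the stream. Estimate $q$ once for each pair of a panel task and a context, and reuse that estimate. Let $\widehat F(B)$ be the resulting panel average.

**Corollary 1 (Holdout sizing).** *In the setting of Theorem 1 with top-$k$ retrieval, run the gate on $\widehat F$ with*
$$n\ge\frac{K\ln(N+1)+\ln(2/\delta)}{2\gamma^2}.$$
*With probability at least $1-3\delta$, we have $F(B_N)\ge(1-k\lambda)\mathrm{OPT}_{T,K}-2\gamma$, and the peak-to-final drawdown is at most $2\gamma$.*

### 3.3 The optimal horizon

From now on $c>1$ is fixed, $N=\lceil T^c\rceil$, and $T\to\infty$. An *instance* specifies $\mathcal Z$, $\mu$, $\mathcal D$, $q$ and the rankings. The instances in our lower bounds may depend on $T$.

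**Theorem 2 (Horizon law).** *Fix $k\ge1$ and let $\varphi^*=\max\{0,1-k/c\}$.*

*(a) For every $\varphi<\varphi^*$, a rehearsal gate satisfies $\mathbb P(F(B_N)\ge\varphi\,\mathrm{OPT}_T)\to1$, uniformly over top-$k$ instances.*

*(b) For every $\varphi>\varphi^*$, there are finite top-$k$ instances with $F(\emptyset)=0$ on which every gate satisfies $\mathbb P(F(B_N)\ge\varphi\,\mathrm{OPT}_T)\to0$. This holds even if the gate knows the instance. It also holds for every curator of capacity $T^{o(1)}$.*

In particular, knowing $\mu$ does not improve the optimal fraction. The hard instances can be realized by cosine retrieval in high dimension: embed the proposals as orthonormal vectors and each task as its vector of scores.

The instances that give the exact constant have values tending to zero with $T$. The next result shows that the loss also occurs in absolute solve rate.

**Theorem 3 (Absolute loss).** *Fix integers $2\le k\le m$ and let $c<m$. There are top-$k$ instances with $\binom mk$ tasks on which, for every gate, with probability $1-o(1)$,*
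$$\mathrm{OPT}_{T,m}=1\qquad\text{and}\qquad F(B_N)\le1-\frac{k(k-1)}{m(m-1)} .$$

Taking $m=k$ gives solve rates of $1$ and $0$ whenever $c<k$. For $c\ge k$, taking $m=\lfloor c\rfloor+1$ gives a loss of at least $k(k-1)/(c(c+1))$.

## 4 Insights for Skill Optimization

### 4.1 Effect of reserve size

By Theorem 2(b), deletion does not help in the worst case when only $T^{o(1)}$ proposals are held. Holding $T$ proposals reproduces hindsight. Between these extremes, capacity substitutes for horizon.

**Theorem 4 (Capacity and horizon).** *Fix $\beta\in(0,1)$ and let $M=\lceil T^\beta\rceil$.*

*(a) For every fixed $K$ and every $\varphi<1-k\frac{1-\beta}{c-\beta}$, some curator of capacity $M$ satisfies $F(B_N)\ge\varphi\,\mathrm{OPT}_{T,K}$ with probability $1-o(1)$, uniformly over top-$k$ instances.*

*(b) Let $s\ge1$ be an integer with $c<\beta+ks(1-\beta)$. There are top-$k$ instances on which every curator of capacity $M$ satisfies, with probability $1-o(1)$,*
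$$F(B_N)\le(1-1/s)\,\mathrm{OPT}_{T,ks}\qquad\text{and}\qquad\mathrm{OPT}_{T,ks}>0 .$$

Against banks of bounded size, the critical exponent for retaining more than $1-1/s$ is therefore exactly $\beta+ks(1-\beta)$.

### 4.2 Margins and intermediate drawdown

The rehearsal gate ends at its peak, but its value may fall along the way. No gate with a positive guarantee can avoid this.

**Proposition 1 (Necessary drawdown).** *For every $k\ge1$ and $0<\varepsilon<p<1$, there is a fixed top-$k$ instance with $\mathbb P(\mathrm{OPT}_T=1)\to1$ and the following property. Every gated run that reaches a value above $p+\varepsilon$ has previously fallen at least $p-\varepsilon$ below an earlier value.*

With exact validation, a gate requiring a nonnegative margin never falls. Taking $p$ small shows that it can retain an arbitrarily small fraction of the optimum at every horizon.

### 4.3 Beyond retrieval

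Give each $z\in\mathcal Z$ a nonnegative value, and require the accepted set to stay in a downward-closed family of subsets of $\mathcal Z$. Here feasibility depends on the elements drawn, regardless of when they arrive.

**Corollary 2 (Downward-closed selection).** *With $\lceil T^c\rceil$ i.i.d. arrivals, the optimal fraction of the best feasible total among the first $T$ arrivals is $1-1/c$, in the sense of Theorem 2. This holds whether or not $\mu$ is known.*

## 5 Conclusion

In the worst case, an irrevocable gate needs $T^{k/\varepsilon+o(1)}$ proposals to retain a $1-\varepsilon$ fraction of what pruning obtains from $T$. Better validation cannot reduce this exponent. Keeping enough undeployed proposals available does reduce it.

Our results are worst-case statements and do not measure the loss on real repositories. The upper bounds assume i.i.d. proposals and fixed rankings. In VALVE, extraction and some retrieval weights depend on the current bank, so those components would have to be frozen for the bounds to apply. The rehearsal gate also takes $N^{O(K)}$ evaluations to plan. Finally, we determine the relative loss exactly but not the absolute loss, which for $c\ge k\ge2$ lies between $k(k-1)/(c(c+1))$ and $k/c$.

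## A Proofs

Appendix A.1 analyzes the gate. Appendix A.2 constructs the hard proposal streams, and Appendices A.3–A.6 prove the remaining results.

### A.1 Proof of certified retention

The hypothesis of Theorem 1 gives $T\le N'\le N/4$ and $\theta\le1$. Hence
$$n_j\ge L,\qquad \frac L{n_j+1}\le\frac j{N'},\qquad T+2\sum_{j\le K}n_j\le T+\frac N2\le N .$$
So the blocks fit in the stream and $\Phi^+$ is defined. On plans of length $j$, the function $\Phi$ depends on the stream only through $P_{j+1},\dots,P_K$.

**Lemma 1 (The target is reached).** *Run the gate without its stopping rule. With probability at least $1-\delta$, its final bank has value at least $\Phi_0$.*

*Proof.* No commit step decreases $\Phi$, so the final plan satisfies $\Phi(y)\ge\Phi_0$. The bank consists of the nonblank entries of $y$ at slots that were not missed. It therefore suffices to show that the missed slots form a sparse set.

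Fix $J\le K$ and $D\subseteq[J]$ with $|D|>\eta J$. For each $j\le J$, fix either a blank or a stream position in $P_j\cup Q_j$, taking a position in $P_j$ whenever $j\in D$. For a given $J$ there are at most $(2(N+1))^J$ such choices, including the choice of $D$. Let $y$ be the random plan read from these positions. For $j\in D$, let $E_j$ be the event
$$\max_{z\in Q_j}\Phi(y_{<j}z)<\Phi^+(y_{<j}).$$

Condition on $y_1,\dots,y_J$ and on all blocks $P_i,Q_i$ with $i>j$. This determines the function $z\mapsto\Phi(y_{<j}z)$ and every event $E_i$ with $i>j$. The $2n_j-1$ unchosen entries of $P_j$ and $Q_j$ remain i.i.d. Order them by this function, breaking ties uniformly at random. On $E_j$, the top $L-1$ of them all lie in $P_j$. Only $n_j-1$ of the entries lie in $P_j$, so this has conditional probability at most $2^{-(L-1)}$.

Multiplying over $j\in D$ gives
$$\mathbb P\Big(\bigcap_{j\in D}E_j\Big)\le2^{-(L-1)\eta J}\le\Big(\frac\delta{4(N+1)}\Big)^J .$$
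If more than $\eta J$ of the first $J$ slots are missed, this intersection occurs for the choice describing the actual run. The union bound gives a failure probability of at most $\sum_{J\ge1}(\delta/2)^J\le\delta$. ∎

**Lemma 2 (The target is high).** *With probability at least $1-\delta$, we have $\Phi_0\ge(1-k\lambda)\mathrm{OPT}_{T,K}$.*

*Proof.* We will place the members of an optimal bank in slots, approximately in order of decreasing weight. Using an approximate order avoids a factor $J!$ in the union bound.

*Layouts.* Set $J_0=0$ and $J_\ell=\min\{K,\lfloor(1+\eta)(J_{\ell-1}+1)\rfloor\}$, stopping on reaching $K$. Group $\ell$ consists of slots $J_{\ell-1}+1,\dots,J_\ell$. Except possibly at the last group, $J_\ell\ge(1+\eta)J_{\ell-1}$. Therefore
$$\sum_{i\le\ell}J_i\le(2+1/\eta)J_\ell .$$

A *layout* of length $J=J_\ell$ is an injection $\pi:[J]\to[T]$ that is increasing on each group, together with a label *kept*, *rare* or *idle* for each slot. The number of layouts of this length is
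$$3^J\binom TJ\prod_{i\le\ell}\binom{J_i}{J_{i-1}}\le3^J\Big(\frac{eT}J\Big)^J2^{(2+1/\eta)J}=\Big(\frac{AT}J\Big)^J .$$
A layout defines a plan, with $y_j=Z_{\pi(j)}$ at kept slots and $y_j=\bot$ elsewhere. Call the layout *consistent* if every rare slot $j$ satisfies
$$\Phi(y_{<j}Z_{\pi(j)})>\Phi^+(y_{<j}).\tag{1}$$

*Few slots are rare.* Fix a layout and a rare slot $j$. Condition on the kept entries, and on $Z_{\pi(i)}$ and $P_i$ for all later slots $i$. This determines the function $z\mapsto\Phi(y_{<j}z)$ and the events (1) at all later rare slots. The proposal $Z_{\pi(j)}$ and the entries of $P_j$ remain i.i.d. Event (1) places $Z_{\pi(j)}$ among the top $L$ of these $n_j+1$ entries under any tie-breaking. Its conditional probability is thus at most $L/(n_j+1)\le J/N'\le1$.

Consequently, the probability that some consistent layout of length $J$ has more than $\theta J$ rare slots is at most
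$$\Big(\frac{AT}J\Big)^J\Big(\frac J{N'}\Big)^{\theta J}\le\Big(\frac{AT}{(N')^\theta}\Big)^J=\Big(\frac\delta2\Big)^J ,$$
where we used $\theta\le1$. Summing over the lengths $J_\ell$, with probability at least $1-\delta$ no such layout exists. Work on this event.

*The optimal bank.* Let $B^*$ attain $\mathrm{OPT}_{T,K}$, and let $w_1\ge\dots\ge w_b$ be its weights from Definition 1. List one index in $[T]$ for each member of $B^*$, in this order. Extend the list to length $K$ with unused indices, and sort the indices within each group to obtain $\pi$.

Label the slots from left to right. A slot holding one of the added indices is idle. Any other slot is rare if (1) holds and kept otherwise. The restriction of this layout to each $[J_\ell]$ is consistent.

Appending a blank never increases $\Phi$. Neither does appending a kept entry, since (1) fails for it. The full plan therefore satisfies $\Phi(y)\le\Phi_0$. By definition, $\Phi(y)=F(B^*\setminus E)$, where $E$ consists of the members whose slots are rare or lie in some fixed sparse set.

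Let $e_i$ be the number of members of $E$ among the $i$ heaviest members of $B^*$. If $J_{\ell-1}<i\le J_\ell$, those $i$ members occupy slots in $[J_\ell]$, and $J_\ell\le(1+\eta)i$. Hence $e_i\le(\theta+\eta)J_\ell\le\lambda i$. With $w_{b+1}=0$, summation by parts gives
$$\sum_{z\in E}w(z)=\sum_{i\le b}e_i(w_i-w_{i+1})\le\lambda\sum_{i\le b}w_i\le k\lambda F(B^*).$$
Thus $\Phi_0\ge F(B^*\setminus E)\ge(1-k\lambda)F(B^*)$. ∎

*Proof of Theorem 1.* Both lemmas hold with probability at least $1-2\delta$. On that event, the gate stops at its first bank of value at least $\Phi_0$. Every earlier bank has a smaller value. ∎

*Proof of Corollary 1.* Conditionally on the panel and its table of estimates, $\widehat F$ is a top-$k$ objective, so Theorem 1 applies to it. Conditionally on the stream, there are at most $(N+1)^K$ banks of at most $K$ proposals. For each of them, $\widehat F(B)$ averages $n$ i.i.d. variables in $[0,1]$ with mean $F(B)$. By Hoeffding's inequality, $|\widehat F-F|\le\gamma$ on all these banks with probability at least $1-\delta$. Transferring the two conclusions from $\widehat F$ to $F$ costs at most $2\gamma$ each; the first is trivial if $k\lambda>1$. ∎

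### A.2 Rigid proposal streams

Each proposal below has a *type* in $[s]\times[a]$, and the types $\{\alpha\}\times[a]$ form *class* $\alpha$. There is also a symmetric *compatibility* relation on proposals. A set is *coherent* if its members have distinct types and each is compatible with every member, including itself. A set *covers* a class if it contains all types of that class.

**Lemma 3 (Rigid streams).** *Fix integers $a\ge1$ and $0\le r<s$ with $a(r+1)\ge2$, and let $0<\sigma<\kappa:=as/(s-r)$. For each $T$ there is a finite set $\mathcal Z$, with types and a compatibility relation, such that the following hold for uniform $\mu$.*

*(i) With probability $1-o(1)$, the first $T$ proposals contain a coherent set covering all $s$ classes.*

*(ii) For every curator of capacity $M\ge1$, the probability that $H_N$ contains a coherent set covering $r+1$ classes is $O\big(NM^{a(r+1)-1}T^{-\sigma}\big)$.*

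*Proof.* Implied constants depend only on $a,r,s,\sigma$.

*Model vectors.* Put $h=r+s(a-1)\ge1$ and write $\mathbb R^h=\mathbb R^r\oplus\mathbb R^{s(a-1)}$. In the first summand take $b_\alpha=(1,\alpha,\dots,\alpha^{r-1})$, with $b_\alpha=0$ if $r=0$. Let $e_{\alpha,i}$, for $\alpha\in[s]$ and $i<a$, be the standard basis of the second. Assign to the types the integer vectors
$$v_{\alpha,i}=e_{\alpha,i}\quad(i<a),\qquad v_{\alpha,a}=b_\alpha-\sum_{i<a}e_{\alpha,i}.$$
Any $r$ of the $b_\alpha$ are independent, by the Vandermonde determinant. In particular, the vectors $v_\tau$ span $\mathbb R^h$.

A relation $\sum_\tau\xi_\tau v_\tau=0$ holds exactly when $\xi$ has a constant value $\xi_\alpha$ on each class and $\sum_\alpha\xi_\alpha b_\alpha=0$. Hence any $r+1$ classes support a relation whose coefficients on those classes are all nonzero. Moreover, a set $S$ of types containing exactly $j$ full classes satisfies
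$$|S|-\operatorname{rank}S=\max\{0,j-r\}\le\frac{j(s-r)}s\le\frac{|S|}\kappa ,\tag{2}$$
where $\operatorname{rank}S$ is the rank of $(v_\tau)_{\tau\in S}$.

*Proposals.* Fix an integer $d>2h^2\sigma/(1-\sigma/\kappa)$. Put $g=\lfloor T^{\sigma/d}\rfloor$ and $C=\max_\tau\|v_\tau\|_1$. A proposal is a pair $(\tau,u)$ of a type and a vector $u\in\{-Cg,\dots,Cg\}^d$. Thus $|\mathcal Z|=\Theta(g^d)=\Theta(T^\sigma)$.

For $Y\in[g]^{d\times h}$, the matrix $Y^\top Y$ takes at most $(dg^2)^{h^2}$ values. Some value $\Gamma$ is therefore shared by a family $\mathcal Y$ of size $\Omega(g^{dh-2h^2})$. Declare $(\tau,u)$ and $(\tau',u')$ compatible when
$$\langle u,u'\rangle=v_\tau^\top\Gamma v_{\tau'} .$$
Each $Y\in\mathcal Y$ gives a coherent set $\{(\tau,Yv_\tau)\}_\tau$ covering all classes. Distinct matrices give distinct sets, because the $v_\tau$ span.

*Part (i).* Let $m=as$ and $\ell=\lfloor T/m\rfloor$. Assign a separate block of $\ell$ positions in $[T]$ to each type. Let $W$ count the tuples of positions, one per block, whose proposals equal $((\tau,Yv_\tau))_\tau$ for some $Y\in\mathcal Y$. Each tuple succeeds with probability $p=|\mathcal Y|/|\mathcal Z|^m$, so $\mathbb EW=\ell^mp$.

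Prescribing $Yv_\tau$ for $\tau\in S$ confines each row of $Y$ to an affine subspace of dimension $h-\operatorname{rank}S$. Such a subspace projects injectively onto that many coordinates. So at most $g^{d(h-\operatorname{rank}S)}$ matrices remain possible. Two tuples sharing exactly their positions in $S$ thus both succeed with probability at most
$$p\,g^{d(h-\operatorname{rank}S)}\,|\mathcal Z|^{|S|-m}.$$
There are at most $\ell^{2m-|S|}$ such pairs, and disjoint tuples are independent. Chebyshev's inequality and (2) give
$$\mathbb P(W=0)\le\sum_{S\ne\emptyset}\frac{g^{d(h-\operatorname{rank}S)}|\mathcal Z|^{|S|}}{\ell^{|S|}\,|\mathcal Y|}=O\Big(\sum_{S\ne\emptyset}T^{-|S|(1-\sigma/\kappa)+2h^2\sigma/d}\Big)=o(1).$$

*Part (ii).* Let $\{(\tau,u_\tau)\}$ be a coherent set whose types are exactly those of $r+1$ classes. Let $\xi$ be a relation with nonzero coefficients on these types. Then
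$$\Big\|\sum_\tau\xi_\tau u_\tau\Big\|^2=\Big(\sum_\tau\xi_\tau v_\tau\Big)^{\!\top}\Gamma\Big(\sum_\tau\xi_\tau v_\tau\Big)=0 .$$
So each $u_\tau$ is determined by the other $a(r+1)-1$ vectors.

At the first time $t$ that $H_t$ contains such a set, one member is $Z_t$ and the others lie in $H_{t-1}$. Given the past, only $O(M^{a(r+1)-1})$ values of $Z_t$ can complete such a set. Since $Z_t$ is uniform and independent of the past, summing over $t\le N$ proves (ii). ∎

A gate's bank may be large, so we need one more observation to apply (ii). Fix a total order on $\mathcal Z$, and call the first member of each type in a bank a *leader*. Under a gate, every leader of $B_t$ is either $Z_t$ or a leader of $B_{t-1}$. **The leaders therefore form a curator of capacity $as$.**

### A.3 Proof of the horizon law

*Proof of Theorem 2(a).* We may assume $\varphi>0$. Fix $\eta$ with $1-k(1+\eta)(1/c+\eta)>\varphi$, and take $K=T$ and $\delta=1/\ln T$. Then $N'=T^{c-o(1)}$. Theorem 1 applies for large $T$, and $\theta\to1/c$. ∎

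For the lower bound, we turn coherence into a retrieval objective.

**Lemma 4 (Retrieval enforces coherence).** *On the proposals of Lemma 3 with $a=k$, there is a top-$k$ objective $F$ with $F(\emptyset)=0$, and a number $\omega>0$, with two properties. A coherent set covering all classes has value at least $s\omega$. Any bank of value above $r\omega$ has a coherent set of leaders covering $r+1$ classes.*

*Proof.* A task is a coherent set $X$ whose types are exactly those of one class. Give all tasks the same probability $\omega$. A *blocker* of $X$ is a proposal outside $X$ that either has a type in the class of $X$ or is incompatible with a member of $X$. Task $X$ ranks its blockers first, its own members next, and all other proposals last. It is solved exactly when the context equals $X$.

Since $|X|=k$, a bank solves $X$ exactly when it contains $X$ and no blocker of $X$. A coherent set covering all classes thus solves one task per class.

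In any bank, each member of a solved task is the only proposal of its type, so it is a leader. For the same reason, distinct solved tasks belong to distinct classes. Their members are mutually compatible, since none is a blocker. The union of any $r+1$ solved tasks is therefore the required set. ∎

*Proof of Theorem 2(b).* Choose integers $1\le r<s$ with $\varphi^*<r/s<\varphi$. Then $\kappa=k/(1-r/s)>c$. Apply Lemmas 3 and 4 with $a=k$ and $c<\sigma<\kappa$.

By Lemma 3(i), $\mathrm{OPT}_T\ge s\omega$ with probability $1-o(1)$. Apply Lemma 3(ii) to the leaders of a gate, or directly to a curator of capacity $T^{o(1)}$. In both cases,
$$\mathbb P\big(F(B_N)>r\omega\big)\le T^{c-\sigma+o(1)}\to0 .$$
Since $r\omega<\varphi s\omega$, the claim follows. ∎

### A.4 Proof of the absolute loss bound

*Proof of Theorem 3.* Apply Lemma 3 with $(a,r,s)=(m,0,1)$ and $c<\sigma<m$. A task is a uniformly random set $X$ of $k$ types. It ranks the proposals with types in $X$ first, in the order that defines leaders. It is solved exactly when its context is coherent and has type set $X$. A coherent set of all $m$ types solves every task, so $\mathrm{OPT}_{T,m}=1$ with probability $1-o(1)$.

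If a bank solves $X$, the context contains exactly one proposal of each type in $X$. Each of these must be a leader, since otherwise the leader of its type would also be retrieved.

By Lemma 3(ii), with probability $1-o(1)$ the leaders of $B_N$ do not form a coherent set of all $m$ types. Then a type is missing, a leader is incompatible with itself, or two leaders are incompatible. In each case there are two distinct types such that every task containing both is unsolved. These tasks have total probability $k(k-1)/(m(m-1))$. ∎

### A.5 Proof of the capacity tradeoff

*Proof of Theorem 4(a).* Divide the stream into batches of length $b=\lfloor M/(K+1)\rfloor$, and treat each batch as one proposal. For a set of batches, let $F^\uparrow$ be the largest value of a bank drawn from their entries.

The function $F^\uparrow$ is $k$-local. To see this, take a maximizing bank, assign each of its members to one batch containing it, and sum the weights assigned to each batch. After some batches are removed, all members assigned to the remaining batches are still available.

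Apply Theorem 1 to $F^\uparrow$, with benchmark length $\lceil T/b\rceil=\Theta(T^{1-\beta})$, horizon $\lfloor N/b\rfloor=\Theta(T^{c-\beta})$, and $\delta=1/\ln T$. Then $\theta\to(1-\beta)/(c-\beta)$, and the benchmark for $K$ batches is at least $\mathrm{OPT}_{T,K}$.

The curator holds the accepted batches and the current one, which uses capacity at most $(K+1)b\le M$. It deploys a bank attaining $F^\uparrow$. Taking $\eta$ small enough proves the claim. ∎

*Proof of Theorem 4(b).* The hypothesis is equivalent to $c+\beta(ks-1)<ks$. Since $c>1$, it forces $ks\ge2$. Apply Lemmas 3 and 4 with $a=k$, $r=s-1$ and $c+\beta(ks-1)<\sigma<ks$. The bound in Lemma 3(ii) tends to zero. Hence $F(B_N)\le(s-1)\omega$ and $\mathrm{OPT}_{T,ks}\ge s\omega$ with probability $1-o(1)$. ∎

### A.6 Proofs of the remaining consequences

*Proof of Proposition 1.* Choose $j_0$ with $p^{j_0}\le\varepsilon/2$ and an integer $m\ge2j_0/\varepsilon$. Let $\mu$ be uniform on $[m]$.

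A task consists of a uniform target in $[m]$ and independent uniform scores in $[0,1]$ for all proposals. It ranks the target first and the rest by decreasing score. It is solved exactly when the top retrieved proposal is the target or has score below $p$. A bank of size $j\ge1$ then has value
$$f(j)=\frac jm+\Big(1-\frac jm\Big)p^j .$$
Since $f(m)=1$, we have $\mathbb P(\mathrm{OPT}_T=1)\to1$. Also $f(1)\ge p$, $f(j_0)\le\varepsilon$, and $f(j)\le p+\varepsilon$ for $j\le j_0$. A gate adds one proposal at a time, so it passes through sizes $1$ and $j_0$ before its value exceeds $p+\varepsilon$. ∎

*Proof of Corollary 2.* Let $F(B)$ be the total value of $B$ if $B$ is feasible, and $0$ otherwise. This function is $1$-local: use the item values as weights for feasible banks, and zero weights for the others.

Run the gate from Theorem 2(a) with $0<\varphi<1-1/c$, halting before any infeasible acceptance. If the optimum is zero there is nothing to prove. If it is positive and the unmodified run succeeds, that run ends with positive value. Its final bank and all its earlier banks are then feasible, so the modification has no effect.

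For the lower bound, given $\varphi>1-1/c$, choose $1\le r<s$ with $1-1/c<r/s<\varphi$. Apply Lemma 3 with $a=1$ and $c<\sigma<s/(s-r)$. Give every proposal value $1$, and let the feasible sets be the coherent sets. Any feasible online algorithm is a curator of capacity $s$. With probability $1-o(1)$, it obtains at most $r$ while hindsight obtains $s$. ∎
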